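# A Short Proof of the Transient Scaling Limits for Metropolis and Langevin Algorithms on Standard Normal Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Christensen, Roberts and Rosenthal. The theorem concerns the random-walk Metropolis algorithm for the $d$-dimensional standard normal distribution, with Gaussian proposals of variance $\ell^2/d$. It says that $\|\mathbf X\|^2/d$, started at any fixed value and speeded up by a factor $d$, converges weakly to the solution of a differential equation. We deduce this from a single one-step inequality for the squared distance to that solution. On a fixed time interval, the argument bounds the probability of a deviation of size $\epsilon$ by a constant times $1/(d\epsilon^2)$. With $d^{1/2}$ in place of $d$ in the proposal variance, the time scale and the bound, it also proves the companion theorem for the Langevin algorithm on the same target.

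## 1. Introduction.

The efficiency of a Metropolis-Hastings algorithm depends heavily on the size of its proposed moves. For suitably regular product targets in dimension $d$, Roberts, Gelman and Gilks (1997) showed that the random-walk algorithm calls for a proposal variance of order $d^{-1}$, and Roberts and Rosenthal (1998) showed that the Langevin algorithm calls for order $d^{-1/3}$. Both results are for chains which are already stationary.

Christensen, Roberts and Rosenthal (2005) described what happens before stationarity, when the target is standard normal. Their main theorem says that the rescaled squared norm of the random-walk chain follows a deterministic curve as $d\to\infty$. They stated a parallel theorem for the Langevin chain with variance of order $d^{-1/2}$, omitting the details of its proof. (These are Theorems 3 and 6 in the September 2004 version of their paper.)

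This work has since been extended in several directions. Jourdain, Lelièvre and Miasojedow (2014, 2015) treated the random-walk algorithm on smooth product targets, using propagation of chaos. Kuntz, Ottobre and Stuart (2018, 2019) treated both algorithms on certain changes of measure from a Gaussian, using moment estimates, a martingale decomposition and a continuous mapping argument. Papp and Sherlock (2022) adapted the original proof to coupled pairs of chains.

However, all of these arguments use substantial machinery. The original one establishes convergence of generators, and then calls on three results of Ethier and Kurtz (1986): one to identify a core, one to obtain convergence of semigroups, and one to pass to path space. The most elementary general route to such pathwise limits that we have found in the literature combines localisation, Doob's inequality and Gronwall's lemma (see Kurtz, 1971; Darling and Norris, 2008).

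In this paper, we prove the theorem by expanding a square. Let $e_k$ be the gap between the rescaled squared norm and the limiting curve after $k$ iterations. We show that, over a fixed interval of rescaled time, each iteration multiplies $1+de_k^2$ by at most $1+C/d$ in conditional mean. This quantity therefore has bounded mean over $O(d)$ iterations, even if we stop it when it first becomes large, and Markov's inequality finishes the proof. Beyond calculus and elementary probability, we use only the existence and uniqueness theorem for Lipschitz differential equations.

The ingredients have earlier sources. The expression for a proposed change in the squared norm, and the use of the contraction $g$ of Section 3, are from Christensen *et al.* (2005). We derive both below. Recursions for a squared error are classical in stochastic approximation (Robbins and Monro, 1951; Robbins and Siegmund, 1971). Our stopping step is the usual proof of the maximal inequality of Ville (1939), as used in stochastic stability theory (Kushner, 1967). Close in spirit is Armbruster (2016), who obtains mean-square limits from the first two moments, for processes on bounded state spaces.

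## 2. Definitions.

Throughout, the target is $\pi(\mathbf x)\propto\exp(-\|\mathbf x\|^2/2)$ on $\mathbf R^d$, and $\ell>0$ is fixed. From the state $\mathbf X_k$, a Metropolis-Hastings algorithm draws $\mathbf Y$ from a proposal density $q(\mathbf X_k,\cdot)$. It sets $\mathbf X_{k+1}=\mathbf Y$ with probability

$$\min\left\{1,\ \frac{\pi(\mathbf Y)\,q(\mathbf Y,\mathbf X_k)}{\pi(\mathbf X_k)\,q(\mathbf X_k,\mathbf Y)}\right\},$$

and otherwise sets $\mathbf X_{k+1}=\mathbf X_k$. With $\mathbf Z$ an independent standard normal vector, the two proposals of interest are

$$\text{random walk:}\quad \mathbf Y=\mathbf X_k+\sqrt h\,\mathbf Z,\qquad h=\ell^2/d;$$

$$\text{Langevin:}\quad \mathbf Y=(1-h/2)\mathbf X_k+\sqrt h\,\mathbf Z,\qquad h=\ell^2/d^{1/2}.$$

We write $S_k=\|\mathbf X_k\|^2/d$, and $\mathbf E_k$ for expectation given $\mathbf X_0,\ldots,\mathbf X_k$. The standard normal distribution function is $\Phi$.

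We fix an initial value $w_0\ge0$ and a time horizon $T>0$. All constants, including those implied by $O(\cdot)$, depend only on $\ell$, $w_0$ and $T$. In particular they do not depend on $d$, on $k$, or on the state of the chain.

Finally, $\Rightarrow$ denotes weak convergence in the Skorokhod space $D[0,\infty)$. It is implied by convergence in probability in the supremum norm on every bounded interval, which is what we shall prove.

## 3. Scaling limit for the Metropolis algorithm.

For the random-walk algorithm, let $W^d_t=S_{\lfloor td\rfloor}$. The limiting drift found by Christensen *et al.* (2005) is

$$a_\ell(w)=\ell^2\,\Phi\!\left(-\frac{\ell}{2\sqrt w}\right)+\ell^2(1-2w)\,e^{\ell^2(w-1)/2}\,\Phi\!\left(\frac{\ell}{2\sqrt w}-\ell\sqrt w\right)\tag{1}$$

for $w>0$, with the limiting value $a_\ell(0)=\ell^2e^{-\ell^2/2}$.

A proposal which would change $\|\mathbf X_k\|^2$ by $x$ is accepted with probability $\alpha(x)=\min\{1,e^{-x/2}\}$. The mean change it produces is therefore

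$$g(x)=x\,\alpha(x).$$

Although $\alpha$ has a corner at $0$, the factor $x$ removes it. As a result the drift is Lipschitz all the way down to $w=0$, and we can see this without differentiating (1). (All proofs are in Section 6.)

**Lemma 1.** *The functions $g$ and $g'$ are $1$-Lipschitz. If $U\sim N(0,1)$ and $V_w=\ell^2+2\ell\sqrt w\,U$, then*

$$a_\ell(w)=\mathbf E\,g(V_w),\qquad w\ge0.\tag{2}$$

*Moreover, $a_\ell$ is $2\ell^2$-Lipschitz on $[0,\infty)$.*

The Picard-Lindelöf theorem states that, for Lipschitz $F:\mathbf R\to\mathbf R$, the equation $f'=F(f)$ has exactly one continuously differentiable solution on $[0,\infty)$ for each initial value. We apply it to $F(w)=a_\ell(\max\{w,0\})$. Since $F>0$ on $(-\infty,0]$, the solution started at $w_0$ never becomes negative. Thus there is a unique $f:[0,\infty)\to[0,\infty)$ with

$$f'(t)=a_\ell(f(t)),\qquad f(0)=w_0,\tag{3}$$

and both $f$ and $f'$ are bounded on $[0,T]$.

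We measure the distance from the chain to this curve by

$$e_k=S_k-f(k/d),\qquad H_k=1+d\,e_k^2 .$$

The following inequality is the heart of the proof. It holds at every state of the chain, however far from the curve.

**Lemma 2.** *For the random-walk algorithm of Section 2, there is a constant $C>0$ such that, for all $d\ge1$ and $0\le k<\lfloor Td\rfloor$,*

$$\mathbf E_k H_{k+1}\le(1+C/d)\,H_k .$$

Iterating it gives the theorem of Christensen *et al.* (2005), together with a rate.

**Theorem 3.** *Consider the random-walk algorithm for the $d$-dimensional standard normal target, with $h=\ell^2/d$ and $W^d_0=w_0\ge0$. Let $f$ solve (3). Then for each $T>0$ there is $K=K(\ell,w_0,T)$ such that, for all $d\ge1$ and $\epsilon>0$,*

$$\mathbf P\Big(\sup_{0\le t\le T}|W^d_t-f(t)|\ge\epsilon\Big)\le\frac{K}{d\,\epsilon^2}.$$

*In particular, $W^d\Rightarrow f$ as $d\to\infty$.*

## 4. Scaling limit for the Langevin algorithm.

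For the Langevin algorithm, one unit of time consists of $d^{1/2}$ iterations, so we now let $W^d_t=S_{\lfloor td^{1/2}\rfloor}$. The limiting drift is

$$b_\ell(w)=\ell^2(1-w)\min\{1,e^{-\ell^4(1-w)/8}\}.$$

Up to affine changes of variable, this is the function $g$ itself. It is therefore Lipschitz, and $b_\ell(0)>0$. As before, there is a unique $f:[0,\infty)\to[0,\infty)$ with

$$f'(t)=b_\ell(f(t)),\qquad f(0)=w_0.\tag{4}$$

**Theorem 4.** *Consider the Langevin algorithm for the $d$-dimensional standard normal target, with $h=\ell^2/d^{1/2}$ and $W^d_0=w_0\ge0$. Let $f$ solve (4). Then for each $T>0$ there is $K=K(\ell,w_0,T)$ such that, for all $d\ge1$ and $\epsilon>0$,*

$$\mathbf P\Big(\sup_{0\le t\le T}|W^d_t-f(t)|\ge\epsilon\Big)\le\frac{K}{d^{1/2}\,\epsilon^2}.$$

*In particular, $W^d\Rightarrow f$ as $d\to\infty$.*

## 5. Discussion.

Like the original proof, ours begins with the first two moments of one step of the chain. The saving comes in passing from one step to the whole path. Generators, cores, semigroups and tightness are all replaced by the single line (7) below and Markov's inequality.

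The martingale method of Darling and Norris (2008, Theorem 4.1), adapted to discrete time, would give a bound of the same order from the same one-step estimates and Lipschitz property, but it has more stages. One confines the chain to a bounded set, since the second moment of a step is unbounded in the state. One then splits off a martingale, controls its maximum by Doob's inequality, and bounds the accumulated drift error separately. Finally one applies Gronwall's lemma along each path and checks that the chain has not left the set. In Lemma 2, the added $1$ in $H_k$ absorbs the noise, the drift error and the time discretisation together, while the term $de_k^2$ absorbs the growth of the second moment.

Lemma 2 makes no use of the initial state. Running the proof of Theorem 3 conditionally on an arbitrary $\mathbf X_0$ gives the bound $K\{d^{-1}+(W^d_0-w_0)^2\}/\epsilon^2$ for the conditional probability. By bounded convergence, the weak limit therefore holds whenever $W_0^d\to w_0$ in probability.

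Our results are limited to the standard normal target and to bounded intervals of rescaled time. They do not replace the analyses of more general targets by Jourdain *et al.* (2015) and Kuntz *et al.* (2018, 2019).

## 6. Appendix: Proofs.

**Proof of Lemma 1.** For $x\le0$ we have $g'(x)=1$, while for $x>0$,

$$g'(x)=(1-x/2)e^{-x/2},\qquad g''(x)=-(1-x/4)e^{-x/2}.$$

Both expressions have modulus at most $1$, because $|1-y|\le e^y$ for $y\ge0$. Since $g'$ is continuous at $0$, both $g$ and $g'$ are $1$-Lipschitz.

Identity (2) is immediate for $w=0$. For $w>0$, the density $p$ of $V=V_w$ satisfies $xp(x)=\ell^2p(x)-4\ell^2w\,p'(x)$. Integrating by parts (this is Stein's identity),

$$\mathbf E\,g(V)=\ell^2\,\mathbf E\,\alpha(V)+4\ell^2w\,\mathbf E\,\alpha'(V)=\ell^2\,\mathbf P(V\le0)+\ell^2(1-2w)\int_0^\infty e^{-x/2}p(x)\,dx .$$

Completing the square shows that $e^{-x/2}p(x)$ is $e^{\ell^2(w-1)/2}$ times the $N(\ell^2(1-2w),\,4\ell^2w)$ density. The right-hand side is therefore (1).

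Since $g'$ is bounded, (2) is continuous on $[0,\infty)$ and can be differentiated under the expectation for $w>0$. Using $\mathbf EU=0$, we get

$$|a_\ell'(w)|=\frac{\ell}{\sqrt w}\,\Big|\mathbf E\big[U\,\{g'(V_w)-g'(\ell^2)\}\big]\Big|\le\frac{\ell}{\sqrt w}\cdot2\ell\sqrt w\;\mathbf EU^2=2\ell^2 .\qquad∎$$

**Proof of Lemma 2.** Condition on $\mathbf X_0,\ldots,\mathbf X_k$ and put $w=S_k$. Since $f$ is bounded on $[0,T]$, we have $w=O(1+|e_k|)$. Let $U\sim N(0,1)$ be the component of $\mathbf Z$ in the direction of $\mathbf X_k$ (or in any fixed direction, if $\mathbf X_k=\mathbf 0$). Then

$$\|\mathbf Y\|^2-\|\mathbf X_k\|^2=V_w+R,\qquad\text{where }R=\ell^2\big(\|\mathbf Z\|^2/d-1\big),\quad \mathbf E_kR^2=2\ell^4/d .$$

The increment $\Delta=d\,(S_{k+1}-S_k)$ equals $V_w+R$ if the proposal is accepted, and $0$ otherwise. Hence $\mathbf E_k\Delta=\mathbf E_k\,g(V_w+R)$ and $|\Delta|\le|V_w|+|R|$. As $|g(V_w+R)-g(V_w)|\le|R|$, it follows from (2) that

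$$\mathbf E_k\Delta=a_\ell(w)+O(d^{-1/2}),\qquad \mathbf E_k\Delta^2=O(1+w)=O(1+e_k^2).\tag{5}$$

By the mean value theorem and (3), there is a non-random $s\in[k/d,(k+1)/d]$ such that

$$e_{k+1}=e_k+\eta/d,\qquad\text{where }\eta=\Delta-a_\ell(f(s)).$$

Since $f'$ is bounded on $[0,T]$, we have $a_\ell(f(s))=O(1)$ and $|w-f(s)|\le|e_k|+O(1/d)$. So (5) and the Lipschitz property of $a_\ell$ give

$$\mathbf E_k\eta=O(|e_k|+d^{-1/2}),\qquad \mathbf E_k\eta^2=O(1+e_k^2).\tag{6}$$

We now expand the square in $H_{k+1}$. Using (6) and $2|e_k|d^{-1/2}\le e_k^2+1/d$, we obtain

$$\mathbf E_kH_{k+1}-H_k=2e_k\,\mathbf E_k\eta+\frac1d\,\mathbf E_k\eta^2=O\Big(e_k^2+\frac1d\Big)=O(H_k/d),\tag{7}$$

as required. ∎

**Proof of Theorem 3.** Let $m=\lfloor Td\rfloor$ and $\lambda>0$. Let $\tau$ be the first $k$ with $H_k\ge\lambda$, or $\infty$ if there is none. For $k<m$,

$$\mathbf E_kH_{\min(k+1,\tau)}\le(1+C/d)\,H_{\min(k,\tau)} .$$

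Indeed, this is Lemma 2 if $\tau>k$, and it is trivial if $\tau\le k$. Since $H_0=1$, Markov's inequality and induction give

$$\lambda\,\mathbf P\Big(\max_{k\le m}H_k\ge\lambda\Big)\le\mathbf E\,H_{\min(m,\tau)}\le(1+C/d)^m\le e^{CT}.$$

Let $B=\max_{[0,T]}|f'|$. For $t\le T$ and $k=\lfloor td\rfloor$, the Cauchy-Schwarz inequality gives

$$d\,(W^d_t-f(t))^2\le d\,(|e_k|+B/d)^2\le(1+B^2)\,H_k .$$

Taking $\lambda=d\epsilon^2/(1+B^2)$ proves the theorem, with $K=(1+B^2)e^{CT}$. ∎

**Proof of Theorem 4.** Put $n=d^{1/2}$, so that $h=\ell^2/n$. For $0\le k<\lfloor Tn\rfloor$, let $w$, $U$ and $R$ be as in the proof of Lemma 2, and now set

$$e_k=S_k-f(k/n),\qquad \Delta=n\,(S_{k+1}-S_k),\qquad \xi=\big(\|\mathbf Y\|^2-\|\mathbf X_k\|^2\big)/n .$$

Thus $\Delta=\xi$ if the proposal is accepted, and $\Delta=0$ otherwise. With $\rho=1-h/2$, the logarithm of the Metropolis-Hastings ratio is

$$-\frac{n\xi}2+\frac{\|\mathbf Y-\rho\mathbf X_k\|^2-\|\mathbf X_k-\rho\mathbf Y\|^2}{2h}=\Big(-\frac12+\frac{1-\rho^2}{2h}\Big)n\xi=-\frac{\ell^2\xi}{8}.$$

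Hence $\mathbf E_k\Delta=\mathbf E_k\,\tilde g(\xi)$, where $\tilde g(x)=(4/\ell^2)\,g(\ell^2x/4)$. This function is $1$-Lipschitz, and $\tilde g(\ell^2(1-w))=b_\ell(w)$.

Expanding $\|\mathbf Y\|^2$ gives

$$\xi-\ell^2(1-w)=\tfrac14\ell^2hw+(2-h)\sqrt{hw}\;U+R,$$

and the right-hand side has conditional second moment $O((1+w)^2/n)$. Since $w=O(1+|e_k|)$ and $n\geq1$, we conclude that

$$\mathbf E_k\Delta=b_\ell(w)+O(|e_k|+n^{-1/2}),\qquad \mathbf E_k\Delta^2=O(1+e_k^2).$$

As before, $e_{k+1}=e_k+\eta/n$, where $\eta=\Delta-b_\ell(f(s))$ for some non-random $s\in[k/n,(k+1)/n]$. Since $b_\ell$ is Lipschitz and $f'$ is bounded on $[0,T]$, (6) holds with $n$ in place of $d$. Neither (7) nor the proof of Theorem 3 uses anything further about the chain, or requires $d$ to be an integer. Both therefore apply with $n$ in place of $d$ and $H_k=1+ne_k^2$, which gives the bound $K/(n\epsilon^2)$. ∎

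## REFERENCES

Armbruster, B. (2016), A simple and general proof for the convergence of Markov processes to their mean-field limits. arXiv:1602.05224.

Christensen, O.F., Roberts, G.O. and Rosenthal, J.S. (2005), Scaling limits for the transient phase of local Metropolis-Hastings algorithms. *J. Roy. Stat. Soc.* B **67**, 253–268.

Darling, R.W.R. and Norris, J.R. (2008), Differential equation approximations for Markov chains. *Probability Surveys* **5**, 37–79.

Ethier, S.N. and Kurtz, T.G. (1986), *Markov Processes: Characterization and Convergence*. Wiley, New York.

Jourdain, B., Lelièvre, T. and Miasojedow, B. (2014), Optimal scaling for the transient phase of Metropolis Hastings algorithms: the longtime behavior. *Bernoulli* **20**, 1930–1978.

Jourdain, B., Lelièvre, T. and Miasojedow, B. (2015), Optimal scaling for the transient phase of the random walk Metropolis algorithm: the mean-field limit. *Ann. Appl. Probab.* **25**, 2263–2300.

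Kuntz, J., Ottobre, M. and Stuart, A.M. (2018), Non-stationary phase of the MALA algorithm. arXiv:1608.08379.

Kuntz, J., Ottobre, M. and Stuart, A.M. (2019), Diffusion limit for the random walk Metropolis algorithm out of stationarity. *Ann. Inst. H. Poincaré Probab. Statist.* **55**, 1599–1648.

Kurtz, T.G. (1971), Limit theorems for sequences of jump Markov processes approximating ordinary differential processes. *J. Appl. Probab.* **8**, 344–356.

Kushner, H.J. (1967), *Stochastic Stability and Control*. Academic Press, New York.

Papp, T.P. and Sherlock, C. (2022), Scalable couplings for the random walk Metropolis algorithm. arXiv:2211.12585.

Robbins, H. and Monro, S. (1951), A stochastic approximation method. *Ann. Math. Statist.* **22**, 400–407.

Robbins, H. and Siegmund, D. (1971), A convergence theorem for non negative almost supermartingales and some applications. In: *Optimizing Methods in Statistics* (ed. J.S. Rustagi), Academic Press, 233–257.

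Roberts, G.O., Gelman, A. and Gilks, W.R. (1997), Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* **7**, 110–120.

Roberts, G.O. and Rosenthal, J.S. (1998), Optimal scaling of discrete approximations to Langevin diffusions. *J. Roy. Stat. Soc.* B **60**, 255–268.

Ville, J. (1939), *Étude critique de la notion de collectif*. Gauthier-Villars, Paris.
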